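# Distributed Optimization with a Single Adaptive Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the continuous-time minimization of a sum of private, possibly nonsmooth and non-convex costs over a fixed strongly connected digraph. One designated agent adapts one scalar gain. The others run fixed filters that use only their incoming weights and their out-degree. No parameter is tuned to the costs, the Laplacian or the delays, and the delays may be unbounded provided that old messages eventually expire. Suppose that the sum has bounded sublevel sets. If it is convex and the local costs are Clarke regular (e.g., continuously differentiable), every agent approaches the set of minimizers. Without convexity, the designated agent approaches the set where local subgradients sum to zero, provided that the costs are locally Lipschitz and semialgebraic, or have locally Lipschitz gradients. For locally Lipschitz gradients the gain has a finite limit, and convergence rates are given. An example shows that the spanning-tree algorithm of Yue, Baldi, Cao and De Schutter can fail under its own hypotheses.**

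***Index Terms*—Distributed optimization, adaptive control, directed graphs, nonsmooth optimization, communication delays.**

## I. Introduction

Consider $N$ agents, each holding a private cost $f_i$, that must solve

$$\min_{z\in\mathbb R^n}F(z)\triangleq\sum_{i=1}^N f_i(z)\tag{1}$$

by exchanging data with their neighbors. The classical continuous-time solution is a saddle-point flow whose coupling gain is computed from global data [2]. Adaptive gains were introduced to avoid this computation.

Li et al. [3] adapt gains throughout the network. They assume that $F$ is strongly convex and use a left eigenvector of the Laplacian. Zhang et al. [4] estimate this eigenvector online, adapt a gain at every node, and assume globally Lipschitz gradients. Yue, Baldi, Cao and De Schutter [1] adapt only the $N-1$ gains of a directed spanning tree (DST). Their Theorem 1 asserts convergence to the minimizer, with convergent gains, on strongly connected weight-balanced digraphs. It assumes that $F$ is strictly convex and that each $\nabla f_i$ is a common positive semidefinite linear map plus a bounded term. None of these results allows delays.

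Other lines of work relax some of these restrictions and keep others. The parameter-free method of [5] treats convex, locally smooth costs on undirected synchronous networks. Asynchronous gradient tracking [6] is exact on digraphs, but needs Lipschitz gradients, bounded delays, and small or vanishing steps. The methods of [7] tolerate unbounded delays for strongly convex local costs on undirected graphs, and reach an approximate minimizer. Nonsmooth non-convex costs are treated in [8] on undirected graphs with vanishing steps.

We show that one adaptive gain is enough, in a much wider setting than that of [1]. The digraph need not be balanced, and no tree is constructed. The local costs may be nonsmooth and non-convex, with no growth restriction, and the delays may be unknown and unbounded. For regular local costs and convex $F$ with bounded sublevel sets, all agents approach the minimizers. For non-convex $F$, under Assumption 1 below, the designated agent approaches the critical set (Theorem 1). The gain is proved to be finite under an additional continuity condition on the gradients, which holds if they are locally Lipschitz. In that case the smallest squared gradient norm after $k$ communication rounds is $O(1/k)$ (Theorem 2). With one more rule at the designated agent, convergence is linear under the Polyak–Łojasiewicz condition (Theorem 3).

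New dynamics are needed because [1, Theorem 1] is false as stated. In the three-agent example of Sect. V, no adaptation of the tree gains can produce convergence.

The design sends the *distance travelled* by the designated agent through the same filters as the estimates and the subgradients. The returning signal controls the subgradient error whatever the delays, up to an unknown factor that the gain compensates. Several ingredients are borrowed:

- the two information flows, with only one agent taking gradient steps, from push–pull methods [9];
- slowing down according to measured staleness, from [10];
- adaptation of an unknown bound, from robust adaptive control [11];
- restarts at expanding radii, from stochastic approximation [12];
- comparison with a limiting subgradient flow, from [13], [14];
- the delay model and its max-norm analysis, from [15].

## II. Preliminaries and Problem Setup

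### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $[s]_+=\max\{s,0\}$. Inequalities between vectors or matrices are entrywise.

The Clarke subdifferential $\partial f$ of a locally Lipschitz $f$ is locally bounded and upper semicontinuous, with nonempty convex compact values. It equals $\{\nabla f\}$ if $f$ is $C^1$. Convex functions, $C^1$ functions and their sums are *regular* in Clarke's sense, and $\partial\sum_i f_i=\sum_i\partial f_i$ for regular $f_i$ [16].

A locally Lipschitz $f$ is *path differentiable* if, for every Lipschitz curve $z(\cdot)$ and almost every $s$, one has $(f\circ z)'(s)=\zeta^Tz'(s)$ for all $\zeta\in\partial f(z(s))$. Locally Lipschitz functions that are regular or semialgebraic are path differentiable [13], [14].

Throughout, $\phi:[0,\infty)\to[0,\infty)$ is a continuous concave function with $\phi(0)=0$ and $\phi(s)\ge s$. It is a design choice, and the default is $\phi(s)=s$.

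### B. Graph Theory and Technical Lemmas

The digraph $\mathcal G$ has nodes $1,\dots,N$, where $N\ge2$, and Laplacian $\mathcal L$. The weight $w_{ij}$ is positive if $j\ne i$ sends to $i$, and zero otherwise. Node 1 is the *root*, and the other nodes are *followers*. For a follower, $d_i=\sum_jw_{ji}$ is its out-degree. We set $d_1=1$.

Let $A^{\rm in}$ be $\mathcal L$ without its first row and column. Let $A^{\rm out}\in\mathbb R^{N\times N}$ have diagonal entries $d_i$ and off-diagonal entries $-w_{ij}$, except that the off-diagonal entries of its first column are zero.

*Lemma 1:* If $\mathcal G$ is strongly connected, then $A^{\rm in}$ and $A^{\rm out}$ have nonnegative inverses. The first row of $(A^{\rm out})^{-1}$ is $\mathbf 1^T$.

*Proof.* Every proper principal submatrix of an irreducible singular M-matrix has a nonnegative inverse [17, Ch. 6]. Apply this to $\mathcal L$ and to $\mathrm{diag}(\sum_jw_{ji})-(w_{ij})$. This covers $A^{\rm in}$ and the follower block of the block triangular matrix $A^{\rm out}$, hence $A^{\rm out}$ itself. Finally, $\mathbf 1^TA^{\rm out}=(1,0,\dots,0)$. ∎

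At time $t$, agent $i$ sees the values that agent $j$ held at time $\theta_{ij}(t)\le t$. The delays are *admissible* if every $\theta_{ij}$ is Borel measurable and $\theta_{ij}(t)\to\infty$. This model includes sampling, packet loss and reordering. For admissible delays, fix times $T_k$ such that

$$T_0=0,\qquad T_{k+1}\ge T_k+1,\qquad\theta_{ij}(t)\ge T_k\ \text{ on every edge, for all }t\ge T_{k+1}-1.\tag{2}$$

The interval $[T_k,T_{k+1}]$ is *round* $k$. Rounds are used only in the analysis. If all delays are at most $\bar\tau$, we take $T_k=k(\bar\tau+1)$.

For $A\in\{A^{\rm in},A^{\rm out}\}$, put $h=A^{-1}\mathbf 1>0$ and

$$(\mathsf L_A\psi)_i(s)=\dot\psi_i(s)+A_{ii}\psi_i(s)+\sum_{j\ne i}A_{ij}\psi_j(\theta_{ij}(s)).\tag{3}$$

We abbreviate the two operators as $\mathsf L_{\rm in}$ and $\mathsf L_{\rm out}$.

*Lemma 2:* Let $\mathcal G$ be strongly connected and the delays admissible. Let $\psi$ be bounded and Borel on $(-\infty,t]$ and absolutely continuous on $[0,t]$, with $\mathsf L_A\psi\le b$ a.e. on $[0,t]$. For an interval $I$, put

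$$\Psi(I)=\sup_{s\in I,\,i}\,[\psi_i(s)]_+/h_i,\qquad b(I)=\sup_{s\in I,\,i}\,[b_i(s)]_+.$$

There is $\kappa\in(0,1)$, depending only on $\mathcal G$, such that:

1) $\Psi((-\infty,t])\le\max\{\Psi((-\infty,0]),\,b([0,t])\}$.
2) If $T_{k+1}\le t$, then $\Psi([T_{k+1},t])\le\kappa\Psi([T_k,t])+b([T_{k+1}-1,t])$.
3) If the hypotheses hold for all $t$, $b$ is bounded, and $\limsup_{s\to\infty}b_i(s)\le0$ for all $i$, then $\limsup_{s\to\infty}\psi_i(s)\le0$ for all $i$.

*Proof.* Since $\sum_{j\ne i}|A_{ij}|h_j=A_{ii}h_i-1$, the number $\alpha_i=1/(A_{ii}h_i)$ lies in $(0,1]$. Suppose that $\psi_j(\theta_{ij})\le h_jZ$ and $b_i\le\bar b$ on $[s_0,s]$. Integration gives

$$\frac{\psi_i(s)}{h_i}\le\lambda\frac{\psi_i(s_0)}{h_i}+(1-\lambda)\big((1-\alpha_i)Z+\alpha_i\bar b\big),\qquad\lambda=e^{-A_{ii}(s-s_0)}.\tag{4}$$

Take $s_0=0$ and $Z=\Psi((-\infty,t])$. Then either $Z\le\Psi((-\infty,0])$, or $Z\le(1-\alpha_i)Z+\alpha_ib([0,t])$ for some $i$. This proves 1).

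For 2), take $s_0=T_{k+1}-1$, $s\ge T_{k+1}$ and $Z=\Psi([T_k,t])$. Let $\kappa$ be the largest of the numbers $1-\alpha_i(1-e^{-A_{ii}})$, over both matrices.

For 3), note that $\Psi([0,\infty))$ is finite by 1). Let $t\to\infty$ and then $k\to\infty$ in 2). ∎

### C. Problem Setup

Put $D(z)=\sum_i\partial f_i(z)$. The *critical set* is the closed set $\mathcal Z=\{z:0\in D(z)\}$.

*Assumption 1:* Each $f_i$ is locally Lipschitz and path differentiable, and $F$ has bounded sublevel sets. At least one of the following holds:

(a) $F(\mathcal Z)$ has empty interior in $\mathbb R$.

(b) Each $f_i$ is $C^1$, and on every bounded set there is a constant $M$ with

$$\|\nabla f_i(z)-\nabla f_i(z')\|\le M\phi(\|z-z'\|).\tag{5}$$

*Assumption 2:* The delays are admissible, and $\mathcal G$ is strongly connected.

*Remark 1:* Assumption 1 holds, for every choice of $\phi$, in each of the following cases.

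(i) The $f_i$ are regular, and $F$ is convex with a nonempty bounded set of minimizers. Then $D=\partial F$, so $F(\mathcal Z)$ is a single value.

(ii) The $f_i$ are locally Lipschitz and semialgebraic, and $F$ has bounded sublevel sets. Then $F(\mathcal Z)$ is finite, by the Morse–Sard theorem for semialgebraic conservative fields [14].

(iii) The $\nabla f_i$ are locally Lipschitz, and $F$ has bounded sublevel sets.

Case (i) contains the setting of [1], with two conventions. We read "differentiable" there as $C^1$, and we assume that the minimizer exists, which strict convexity alone does not ensure. For costs that are not regular, $\mathcal Z$ may be larger than $\{z:0\in\partial F(z)\}$.

## III. Adaptive Dead-Zone Dynamics for Strongly Connected Digraphs

Agent $i$ stores an estimate $x_i\in\mathbb R^n$, a vector $y_i\in\mathbb R^n$ and three scalars $\ell_i,u_i,v_i$. Write $\xi_i=(x_i,\ell_i)$ and $\eta_i=(y_i,u_i,v_i)$. The fixed filters are

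$$\dot\xi_i=\sum_jw_{ij}\big(\xi_j(\theta_{ij}(t))-\xi_i\big),\qquad i\ge2,\tag{6a}$$

$$\dot\eta_i=-d_i\eta_i+\sum_{j\ge2}w_{ij}\eta_j(\theta_{ij}(t))+(\zeta_i,\ \omega_i\ell_i,\ \omega_i),\qquad i\ge1.\tag{6b}$$

Here $\zeta_i$ and $\omega_i$ are any measurable signals with

$$\zeta_i\in\partial f_i(x_i),\qquad1+\|\zeta_i\|\le\omega_i\le1+\max_{\zeta\in\partial f_i(x_i)}\|\zeta\|.\tag{7}$$

For $C^1$ costs, this means $\zeta_i=\nabla f_i(x_i)$ and $\omega_i=1+\|\zeta_i\|$. Given any $\gamma_1,\gamma_2>0$, the root runs

$$g=y_1,\qquad r=[\ell_1v_1-u_1]_+,\qquad\sigma=\gamma_1\big[\|g\|-a\phi(r)\big]_+,\tag{8a}$$

$$\dot x_1=-\sigma\frac g{\|g\|},\qquad\dot\ell_1=\sigma,\qquad\dot a=\gamma_2\,\phi(r)\,\sigma,\tag{8b}$$

with $\dot x_1=0$ if $g=0$. The scalar $a$ is the only adaptive gain. The root also stores a radius $R$, and it *restarts* whenever $\|x_1-x_1(0)\|$ reaches $R$:

$$x_1^+=x_1(0),\qquad\ell_1^+=\ell_1+R,\qquad a^+=a+1,\qquad R^+=2R.\tag{9}$$

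Signals are right-continuous at restarts. Values at negative times represent what a receiver holds before its first message arrives. On $t\le0$, the $x_i$ and $y_i$ are arbitrary bounded Borel functions, and

$$\ell_i=u_i=0,\quad v_i=1,\quad\text{except that }\ell_1(0)=1;\qquad a(0)\ge0,\quad R(0)=1.\tag{10}$$

Thus $\ell_1-1$ is the distance travelled by the root. Filter (6a) spreads the root's position together with this reading. Filter (6b) returns the subgradients together with the readings at which they were evaluated. The signal $r$ therefore measures how far the root has moved since the data in $g$ were produced.

Local solutions exist by the Kakutani–Fan theorem. Indeed, the delayed terms are linear, (8) is continuous for $a\ge0$, and (7) defines an upper semicontinuous map with convex compact values that enters (6b) affinely. On a short interval, the integral operator therefore has nonempty convex values and a closed graph, and maps a compact convex set of Lipschitz curves into itself. Uniqueness is not needed, because all results hold for every maximal solution.

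A constant is called *uniform* if it depends only on the graph, the costs, $\phi$, $\gamma_1$, $\gamma_2$, the initial data, and any sets named in the statement. In particular, it does not depend on the delays. The letter $C$ denotes uniform constants that may change from line to line. Assumptions 1–2 are in force in the next three lemmas.

*Lemma 3:*

1) For every $\bar z\in\mathbb R^n$ and $\varepsilon>0$ there are $\delta,K>0$ such that
$$\mathrm{dist}(g(t),D(\bar z))\le\varepsilon+Kr(t)\qquad\text{whenever }\|x_1(t)-\bar z\|\le\delta.$$
2) Under (b), for every compact set $B$ there is a uniform $K\ge1$ such that
$$\|g(t)-\nabla F(x_1(t))\|\le K\phi(r(t))\qquad\text{whenever }x_1(t)\in B.$$

Only the present position of the root is restricted in Lemma 3. Earlier excursions, however large, do not affect $K$. This is the purpose of the weights $\omega_i$.

For the next lemma, put $\chi=(1+\kappa)/2$ and

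$$\Delta_k=\ell_1(T_{k+1})-\ell_1(T_k),\qquad U_k=\chi^k+\sum_{m=0}^k\chi^{k-m}\Delta_m.$$

*Lemma 4:* Suppose that a maximal solution restarts finitely often and that $x_1$ stays in a compact set $B_0$. Then the solution exists for all $t\ge0$, the signals $x_i,y_i,\sigma$ are bounded by a uniform constant, and

$$r(t)+\max_i\|x_i(t)-x_1(t)\|\le CU_k,\qquad t\in[T_k,T_{k+1}],\tag{11}$$

$$r(t)\ge e^{-(t-t_0+1)}\big(\ell_1(t)-\ell_1(t_0)\big),\qquad1\le t_0\le t.\tag{12}$$

Both lemmas are proved in the Appendix.

An interval $J=[t_0,t_1]$ with no restart in $(t_0,t_1]$ is a *piece of length* $L$ if $\int_J\sigma\,dt=L$. Whenever $\sigma>0$, we have $ar\le a\phi(r)<\|g\|$. Hence

$$E(J)\triangleq\int_J\frac{r\,\sigma}{1+\|g\|}\,dt\le\min\Big\{\frac L{a(t_0)},\ \frac{a(t_1)-a(t_0)}{\gamma_2}\Big\}.\tag{13}$$

*Lemma 5:* Fix a solution, a compact set $B$ disjoint from $\mathcal Z$, and $L>0$. There are $E_0,c_0>0$ with the following property. On every piece $J$ of length $L$ with $x_1(J)\subset B$ and $E(J)\le E_0$, the final value of $F(x_1)$ is at least $c_0$ below the initial one.

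*Proof.* By compactness, there are $0<\delta\le G$ with $\delta\le\|\zeta\|\le G$ for all $\zeta\in D(z)$ and $z\in B$. Put $c_0=\delta^2L/(2G)$. Suppose that the claim fails along pieces $J_m$ with $E(J_m)\to0$.

Parametrize $x_1$ on $J_m$ by arc length. This gives 1-Lipschitz curves $z_m:[0,L]\to B$ and reparametrized signals $g_m,r_m$ with

$$z_m'=-\frac{g_m}{\|g_m\|}\ \text{ a.e.},\qquad\int_0^L\rho_m\,ds=E(J_m),\qquad\rho_m\triangleq\frac{r_m}{1+\|g_m\|}.$$

Along a subsequence, $z_m\to z$ uniformly and $\rho_m\to0$ a.e. Fix $s$ with $\rho_m(s)\to0$, and fix $\varepsilon>0$. For large $m$, Lemma 3 with $\bar z=z(s)$ gives

$$\mathrm{dist}\big(g_m(s),D(z(s))\big)\le\varepsilon+K\rho_m(s)\big(1+\|g_m(s)\|\big).$$

So $g_m(s)$ is bounded. Since $\varepsilon$ is arbitrary, its distance to $D(z(s))$ tends to zero.

For each rational vector $e$, Fatou's lemma on subintervals gives $e^Tz'\le\limsup_me^Tz_m'$ a.e. Hence, for almost every $s$, the vector $-z'(s)$ lies in the convex hull of $\{\zeta/\|\zeta\|:\zeta\in D(z(s))\}$. As $D(z(s))$ is convex, $z'(s)=-\lambda\zeta$ for some $\zeta\in D(z(s))$ and $\lambda\ge1/G$.

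Path differentiability of the $f_i$ now yields $(F\circ z)'=-\lambda\|\zeta\|^2\le-\delta^2/G$ a.e. So $F$ drops by at least $2c_0$ along $z$, and by more than $c_0$ along $z_m$ for large $m$. This is a contradiction. ∎

We can now state the main result.

***Theorem 1:*** Let Assumptions 1–2 hold. For any $\gamma_1,\gamma_2>0$ and any initial data as in (10), every maximal solution of (6)–(9) exists for all $t\ge0$, restarts finitely often, and has bounded $x_i$ and $y_i$. Moreover:

1) $F(x_1(t))$ converges, and $\mathrm{dist}(x_1(t),\mathcal Z)\to0$.
2) If the $f_i$ are regular and $F$ is convex, every $x_i$ approaches the set of minimizers of (1). In particular, $x_i(t)\to z^*$ if the minimizer $z^*$ is unique.
3) If the points of $\mathcal Z$ are isolated, all $x_i$ converge to the same point of $\mathcal Z$. If the delays are bounded, then $x_i-x_1\to0$ for all $i$, whatever $\mathcal Z$ is.
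4) Under (b), the gain $a$ converges to a finite limit, which is bounded by a uniform constant.

*Proof.* We first derive one tool for each alternative of Assumption 1.

*A trapping property, for (a).* Let $c\notin F(\mathcal Z)$ with $c>\min F$. Take $L$ so small that the closed $L$-neighborhood $B$ of $\{F=c\}$ misses $\mathcal Z$, and take $E_0$ from Lemma 5. Consider a restart-free time interval that begins with $F(x_1)\le c$ and on which all pieces of length $L$ have $E\le E_0$. We claim that on this interval $x_1$ stays within distance $L$ of $\{F\le c\}$.

Suppose that it is farther away at a time $t'$. Let $t_0<t'$ be the last time before $t'$ with $F(x_1)\le c$, so that $F(x_1(t_0))=c$. The piece of length $L$ that starts at $t_0$ lies in $B$ and ends before $t'$. By Lemma 5 it ends with $F(x_1)<c$, which contradicts the choice of $t_0$.

*A Lyapunov inequality, for (b).* Given a compact set $B$, take $K$ from statement 2) of Lemma 3 and put

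$$V=F(x_1)+\frac{[3K-a]_+^2}{2\gamma_2}.$$

Between restarts, and while $x_1\in B$,

$$\dot V\le-\sigma\big(\|g\|+[3K-a]_+\phi(r)-K\phi(r)\big).$$

If $\sigma>0$, then $\|g\|\ge a\phi(r)$. So $\|g\|+[3K-a]_+\phi(r)$ is at least $\|g\|$ and at least $3K\phi(r)$, hence at least their average. Therefore

$$\dot V\le-\frac\sigma2\big(\|g\|+K\phi(r)\big)\le-\frac\sigma2\|\nabla F(x_1)\|.\tag{14}$$

*Step 1: finitely many restarts.* Just after the $m$-th restart, $x_1=x_1(0)$, $a\ge m$ and $R=2^m$.

Under (a), choose $c>F(x_1(0))$ outside $F(\mathcal Z)$. By (13), the trapping property applies once $m\ge L/E_0$. Under (b), take $B=\{F\le F(x_1(0))+1\}$. Once $m\ge3K$ we have $V=F(x_1)$, and (14) keeps $x_1$ in $B$.

In either case, for all large $m$, the root stays in a fixed bounded set until the next restart. That restart cannot occur once $2^m$ exceeds the diameter of this set. So there are at most $m^*$ restarts for some $m^*$, which is uniform under (b). The root stays in the closed ball $B_0$ of radius $2^{m^*}$ about $x_1(0)$, and Lemma 4 applies.

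Since $a$ is nondecreasing, it either converges or tends to infinity. In both cases (13) gives, for each fixed $L$,

$$E([t_0,t_1])\to0\quad\text{as }t_0\to\infty,\text{ uniformly over pieces of length }L.\tag{15}$$

*Step 2: convergence of the cost and of the gain.* Under (a), suppose that $\liminf F(x_1)<\limsup F(x_1)$. Choose $c\notin F(\mathcal Z)$ strictly between these values. Take $L$ small enough for the trapping property, and so small that the maximum of $F$ within distance $L$ of $\{F\le c\}$ is below $\limsup F(x_1)$. There are arbitrarily late times with $F(x_1)\le c$, so (15) and the trapping property give a contradiction.

Under (b), use (14) with $B=B_0$. After the last restart, both $V$ and $[3K-a]_+$ are monotone and bounded, so $F(x_1)$ converges. Moreover, $|V|\le C$ and there are at most $m^*+1$ restart-free intervals. Thus

$$\int_0^\infty\sigma\|\nabla F(x_1)\|\,dt\le\int_0^\infty\sigma\big(\|g\|+K\phi(r)\big)\,dt\le C.\tag{16}$$

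It follows that $a\le a(0)+m^*+\gamma_2C/K$, which proves 4).

*Step 3: limit points are critical.* Suppose that $\bar z\notin\mathcal Z$ is a limit point of $x_1$.

Assume first that $\int_0^\infty\sigma\,dt=\infty$. Take $L$ so that the closed ball of radius $2L$ about $\bar z$ misses $\mathcal Z$. There are arbitrarily late pieces of length $L$ inside this ball. By (15) and Lemma 5, each sufficiently late one lowers $F(x_1)$ by at least $c_0$. This contradicts Step 2.

Assume now that $\int_0^\infty\sigma\,dt<\infty$. Then $x_1\to\bar z$ and $\Delta_k\to0$, so $r\to0$ by (11). The gain is then bounded, by (8b). Lemma 3 gives $\mathrm{dist}(g,D(\bar z))\to0$, and therefore

$$\liminf_{t\to\infty}\sigma(t)\ge\gamma_1\,\mathrm{dist}(0,D(\bar z))>0.$$

This contradicts the integrability of $\sigma$, and 1) is proved.

*Step 4: the followers.* The limit set $\Omega\subset\mathcal Z$ of $x_1$ is compact and connected. For a unit vector $e$, put $\psi_i=e^Tx_i-\max_{z\in\Omega}e^Tz$. By (6a), $(\mathsf L_{\rm in}\psi)_i=w_{i1}\psi_1(\theta_{i1})$. Statement 3) of Lemma 2 gives $\limsup\psi_i\le0$. Thus every limit point of every $x_i$ lies in the convex hull of $\Omega$.

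In the setting of 2), $\mathcal Z$ is the convex set of minimizers, so 2) follows. If the points of $\mathcal Z$ are isolated, $\Omega$ is a single point, which gives the first part of 3).

Finally, let the delays be at most $\bar\tau$. Suppose that $\Delta_k\ge L>0$ for infinitely many $k$. Then there are arbitrarily late pieces $J$ of length $L$ and duration at most $\bar\tau+1$. By (12), each satisfies $\int_Jr\sigma\,dt\ge e^{-\bar\tau-2}L^2/2$. As $g$ is bounded, this contradicts (15). Hence $\Delta_k\to0$, and (11) gives $x_i-x_1\to0$. ∎

*Remark 2:* An agent needs its own cost, its incoming weights, its out-degree, and to know whether it is the root. On a balanced digraph the out-degree equals the in-degree. The scheme of [1] also singles out a root, and its balancing stage also uses outgoing weights. A message here contains at most $2n+3$ reals, against $2n$ in [1]. The three extra scalars must be initialized as in (10), and $\ell_i$ and $u_i$ are not claimed to be bounded.

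*Remark 3:* With $\phi(s)=s$, statement 4) covers locally Lipschitz gradients. With $\phi(s)=s+s^\nu$, $0<\nu<1$, it covers locally $\nu$-Hölder gradients. In fact, every $C^1$ family satisfies (b) for some $\phi$. One can take $\phi(s)=s+\sum_{m\ge1}2^{-m}\phi_m(s)$, where $\phi_m\le1$ is a rescaled concave modulus of continuity of the gradients on the ball of radius $m$.

If only (a) holds, we do not claim that $a$ is bounded. Statements 1)–3) still apply, and the speed $\sigma\le\gamma_1\|g\|$ remains bounded, since a large $a$ only widens the dead zone.

## IV. Convergence Rates for Smooth Costs

In this section $\phi(s)=s$, so (b) means that the gradients are locally Lipschitz. The rates are counted in rounds.

***Theorem 2:*** Let Assumptions 1–2 hold with (b). There is a uniform constant $C$ such that every maximal solution of (6)–(9) satisfies

$$\inf_{0\le t\le T_k}\|\nabla F(x_1(t))\|^2\le\frac Ck,\qquad k\ge1.$$

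*Proof.* Let $G_k$ be the infimum of $\|\nabla F(x_1)\|$ over round $k$, and put $M_k=\min_{m\le k}G_m$. The jumps of $\ell_1$ add up to at most $2^{m^*}$, so (16) gives $\sum_mG_m\Delta_m\le C$.

By (8a) and Lemma 3, $\|\nabla F(x_1)\|\le\sigma/\gamma_1+(a+K)r$. Integrating over $[T_k,T_k+1]$ and using (11) gives $G_k\le CU_k$. Hence

$$M_k^2\le CM_kU_k\le C\Big(\chi^k+\sum_{m\le k}\chi^{k-m}G_m\Delta_m\Big).$$

Summing over $k$ gives $\sum_kM_k^2\le C$. Since $M_k$ is nonincreasing, $kM_{k-1}^2\le C$. ∎

The gain may settle below $3K$, in which case (14) does not force $F(x_1)$ to decrease. To obtain a linear rate, we let the root keep a travel budget $\beta$:

$$\beta(0)=1,\qquad\dot\beta=-\sigma-\big[\beta-a(\|g\|+r)\big]_+,\qquad a^+=\beta^+=a+1\ \text{ when }\beta=0.\tag{17}$$

We call this jump a *raise*. We say that $F$ satisfies the *Polyak–Łojasiewicz (PL) condition* if on each bounded set $\|\nabla F\|^2\ge\mu(F-\min F)$ for some $\mu>0$. The agents do not know $\mu$.

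***Theorem 3:*** Let Assumptions 1–2 hold, and add (17) to (6)–(9). Then all conclusions of Theorem 1 other than 4) remain valid.

If (b) and the PL condition also hold, then $a$ has a finite limit, and there is a minimizer $z^*$ with

$$\max_i\|x_i(t)-z^*\|\le C'\lambda^k\qquad\text{for all }k\text{ and all }t\ge T_k.$$

Here $\lambda\in(0,1)$ is uniform, while $C'$ may depend on the solution.

*Proof.* A raise increases $a$ and does not increase $V$. So the bounds on the number of restarts and on $\sigma$ are unchanged, as are (13)–(16). Raises are at least $1/(1+\sup\sigma)$ apart, so solutions are global.

The only further change concerns the boundedness of $a$ in the second case of Step 3. There, eventually $\|g\|\ge c$ for some $c\in(0,1]$. After a raise we have $a\ge1$ and $\beta\ge1$. From then on, $\dot\beta=-\sigma$ whenever $\beta\le c\le\|g\|$. Each late raise therefore requires travel of at least $c$. Since $\sigma$ is integrable, there are finitely many raises, and $a$ is bounded. This proves the first claim.

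Now assume (b) and PL, with $K$ and $\mu$ taken for $B_0$. Put $\Phi=F(x_1)-\min F$. Let $S(t)$ be the integral of $\sigma$ from $t$ to the next restart, or to infinity if there is none. Once $a\ge3K$, inequality (14) gives $\frac d{dt}\sqrt\Phi\le-\sqrt\mu\,\sigma/4$ while $\Phi>0$. It also shows that the root stops if $\Phi$ reaches zero. Hence

$$S\le4\sqrt{\Phi/\mu}\le\frac4\mu\|\nabla F(x_1)\|\le\frac{4K}\mu\big(\|g\|+r\big).$$

Choose a uniform $a^*$ larger than $3K$, $4K/\mu$ and $(4/\mu)\max_{B_0}\|\nabla F\|$. Just after a raise that leaves $a\ge a^*$, we have $\beta>S$. From then on,

$$\frac d{dt}(\beta-S)=-\big[\beta-a(\|g\|+r)\big]_+\ge-[\beta-S]_+.$$

So $\beta>S\ge0$ until the next restart, and no other raise occurs before it. There are thus at most $a^*+m^*+1$ raises. By (16), $a$ is bounded by a uniform constant.

Consider the rounds after the last raise and the last restart, and put $\beta_k=\beta(T_k)$. We have $\dot\beta\le-\sigma$. Since $\|g\|\le\sigma/\gamma_1+ar$, we also have $\dot\beta\le-\beta+C(\sigma+r)$. Integrate the first inequality over round $k$ and the second over $[T_k,T_k+1]$. With (11) and the monotonicity of $\beta$, this gives

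$$\beta_{k+1}\le\beta_k-\Delta_k,\qquad\beta_{k+1}\le e^{-1}\beta_k+CU_k.$$

Put $W_k=\beta_{k+1}+U_k$. Since $U_{k+1}=\chi U_k+\Delta_{k+1}$,

$$W_{k+1}\le W_k-(1-\chi)U_k,\qquad W_k\le e^{-1}W_{k-1}+(C+1)U_k.$$

Let $\epsilon=(1-\chi)/(C+1)$. Eliminating $U_k$ and using $W_k\le W_{k-1}$ yields

$$W_{k+1}\le\big(1-\epsilon(1-e^{-1})\big)W_{k-1}.$$

The distance that the root travels after $T_k$ is at most $\beta_k\le W_{k-1}$. So $x_1$ converges geometrically to a point of $\mathcal Z$, which is a minimizer by PL. The followers converge at the same rate by (11), because $U_k\le W_k$. ∎

*Remark 4:* If the delays have an unknown bound $\bar\tau$, Theorem 2 gives the rate $O((1+\bar\tau)/t)$, and Theorem 3 gives exponential convergence in time.

## V. An Illustrative Example

For $n=1$, the algorithm of [1] is

$$\dot x=-\gamma_1\nabla f(x)-\mathcal L^{\mathcal A}(t)x-\mathcal Ly,\qquad\dot y=\mathcal L^{\mathcal A}(t)x.\tag{18}$$

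Here $\nabla f(x)$ has entries $f_i'(x_i)$, and $\mathcal L^{\mathcal A}(t)$ is the Laplacian in which the weights of the DST edges are replaced by adaptive gains.

Take the complete digraph on three nodes with unit weights, any DST rooted at node 1, any $\gamma_1>0$, and

$$f_1(z)=\frac1{\gamma_1}\Big(\frac32z^2+7\cos z\Big),\qquad f_2(z)=f_3(z)=\frac3{2\gamma_1}z^2.$$

The digraph is balanced, and each $f_i'$ equals $3z/\gamma_1$ plus a bounded term. Also $\gamma_1F''=9-7\cos z\ge2$, and $z^*=0$. All hypotheses of [1, Theorem 1] are met.

*Proposition 1:* In this example, no solution of (18) with $x_1(0)\ne0$ satisfies $x_1(t)\to0$, however the tree gains vary in time.

*Proof.* Let $\varpi$ be the first entry of $\mathcal L(x+y)$. No tree edge enters node 1, so $\mathcal L^{\mathcal A}$ and $\mathcal L$ have the same first row. Moreover, $\dot x+\dot y=-3x+(7\sin x_1,0,0)^T-\mathcal Ly$ and $\mathcal L^2=3\mathcal L$. Therefore

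$$\dot x_1=-3x_1+7\sin x_1-\varpi,\qquad\dot\varpi=14\sin x_1-3\varpi.$$

This planar system does not contain the tree gains. If $x_1\to0$, its second equation gives $\varpi\to0$. But the Jacobian at the origin has trace $1$ and determinant $2$, so both eigenvalues have positive real part. The origin is a repeller, and no other trajectory converges to it. ∎

The proof in [1] bounds the derivative of a Lyapunov function only outside a neighborhood of consensus. That function depends on the neighborhood, so shrinking the neighborhood does not yield convergence.

For the same costs, Theorem 1 shows that (6)–(9) drives all three agents to $0$ with a finite gain, for all admissible delays. With (17), the convergence is linear in rounds.

## VI. Conclusions

One adaptive gain at one agent suffices to solve (1) on any fixed strongly connected digraph with admissible delays, when the local costs are regular and their sum is convex with bounded sublevel sets. Under Assumption 1 alone, the root approaches the critical set. For locally Lipschitz gradients, the gain is finite and the rate per round does not depend on the delays. The method relies on a designated root and on known out-degrees. Whether the same guarantees can be obtained without a root, or with noisy messages, is left open.

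## Appendix
## Proofs of Lemmas 3 and 4

Fix $t\ge0$ and put $\bar x=x_1(t)$. For $s\le t$, define

$$p_i(s)=\ell_1(t)-\ell_i(s),\qquad q_i(s)=\ell_1(t)v_i(s)-u_i(s).$$

Since $(A^{\rm in}\mathbf 1)_i=w_{i1}$, the filters (6) give

$$(\mathsf L_{\rm in}p)_i=w_{i1}p_1(\theta_{i1}),\qquad(\mathsf L_{\rm out}q)_i=\omega_ip_i.\tag{19}$$

Let $C_0=1+\sup_{i,\,s\le0}\|x_i(s)-x_1(0)\|$. We claim that

$$\|x_i(s)-\bar x\|\le C_0\,p_i(s)\qquad\text{for all }i\text{ and all }s\le t.\tag{20}$$

For $i=1$ and $s\ge0$, this follows from (8b) and (9). In all other cases with $s\le0$, we have $p_i(s)=\ell_1(t)\ge1$, while the left side is at most $(C_0-1)+(\ell_1(t)-1)$. For the followers at $s>0$, take a unit vector $e$ and put $\psi_i=e^T(x_i-\bar x)-C_0p_i$. Then $(\mathsf L_{\rm in}\psi)_i=w_{i1}\psi_1(\theta_{i1})\le0$, so $\psi\le0$ by Lemma 2. This proves (20).

In particular $p\ge0$. Since $q_i=\ell_1(t)\ge1$ on $s\le0$, Lemma 2 applied to $-q$ gives $q\ge0$. Then (19) yields $\dot q_1\ge-q_1+p_1$. Hence $r(t)=q_1(t)$, and

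$$r(t)\ge e^{-t}+\int_0^te^{-(t-s)}p_1(s)\,ds>0.\tag{21}$$

*Proof of Lemma 3.* Let $G$ bound the norms of the elements of all $\partial f_i(\bar z)$. Suppose that $\varepsilon',M\ge0$ satisfy

$$\mathrm{dist}(\zeta,\partial f_i(\bar z))\le\varepsilon'+M(1+\|\zeta\|)\|z-\bar x\|\qquad\text{for all }i,\ z\in\mathbb R^n,\ \zeta\in\partial f_i(z).\tag{22}$$

Put $h=(A^{\rm out})^{-1}\mathbf 1$ and $K_0=\sup_{i,\,s\le0}\|y_i(s)\|+G\max_ih_i$. We show that

$$\mathrm{dist}(g(t),D(\bar z))\le N\varepsilon'+(C_0M+K_0)\,r(t).\tag{23}$$

Fix a unit vector $e$. Let $H_i=\max_{\zeta\in\partial f_i(\bar z)}e^T\zeta$ and $Y=(A^{\rm out})^{-1}(H+\varepsilon'\mathbf 1)$. By Lemma 1, $Y\ge-Gh$ and $Y_1=\sum_iH_i+N\varepsilon'$. Put

$$\psi_i=e^Ty_i-Y_i-(C_0M+K_0)q_i.$$

Then $\psi\le0$ on $s\le0$. By (7), (19), (20) and (22),

$$(\mathsf L_{\rm out}\psi)_i=e^T\zeta_i-H_i-\varepsilon'-(C_0M+K_0)\omega_ip_i\le0.$$

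Lemma 2 gives $\psi_1(t)\le0$. Since $\sum_iH_i$ is the support function of the convex set $D(\bar z)$ at $e$, and $e$ is arbitrary, (23) follows.

It remains to verify (22). If $\|z-\bar x\|\ge\delta$, it holds for any $M\ge(1+G)/\delta$, because its left side is at most $\|\zeta\|+G$. So only nearby points $z$ need to be checked.

For 1), put $\varepsilon'=\varepsilon/N$. By upper semicontinuity, there is $\delta>0$ such that $\partial f_i(z)$ lies within $\varepsilon'$ of $\partial f_i(\bar z)$ for all $i$ whenever $\|z-\bar z\|\le2\delta$. If $\|\bar x-\bar z\|\le\delta$, then (22) holds with $M=(1+G)/\delta$, and (23) gives the claim.

For 2), take $\bar z=\bar x\in B$ and $\delta=1$, and let $G$ bound the gradients on $B$. Let $M_1\ge1+G$ be a constant for (5) on the closed 1-neighborhood of $B$. Write $r=r(t)>0$. Concavity gives $\phi(s)\le\phi(r)+s\,\phi(r)/r$ for all $s\ge0$, and $\phi(r)/r\ge1$. So (22) holds with $\varepsilon'=M_1\phi(r)$ and $M=M_1\phi(r)/r$. Then (23) gives the claim with $K=(N+C_0)M_1+K_0$. ∎

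*Proof of Lemma 4.* Apply statement 1) of Lemma 2 to each coordinate of (6) and to its negative. This bounds the $x_i$ by a uniform constant. The $\zeta_i$ and $\omega_i$ are then bounded, and in turn so are $y_i$, $v_i$ and $\sigma$. It follows that $\ell_i$, $u_i$ and $r$ grow at most linearly, and $a$ at most quadratically. So the solution is global. Restricting the integral in (21) to $[t_0-1,t_0]$ gives (12).

Now let $t\in[T_k,T_{k+1}]$. For $m\le k$, let $P_m$ and $Q_m$ be the quantity $\Psi([T_m,t])$ of Lemma 2 for $(p_i)_{i\ge2}$ and for $q$, respectively. Put

$$\Lambda_m=\ell_1(t)-\ell_1(T_m)\le\Delta_m+\dots+\Delta_k.$$

On $[T_m,t]$ we have $p_1\le\Lambda_m$. By (2), (19) and Lemma 2, for $m<k$,

$$P_0+Q_0\le C(1+\Lambda_0),\qquad P_{m+1}\le\kappa P_m+C\Lambda_m,\qquad Q_{m+1}\le\kappa Q_m+C(P_m+\Lambda_m).$$

Choose a uniform $\epsilon>0$ with $\epsilon C\le\chi-\kappa$. Then

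$$P_{m+1}+\epsilon Q_{m+1}\le\chi(P_m+\epsilon Q_m)+C\Lambda_m.$$

Iterating, and then exchanging the order of summation, gives

$$P_k+\epsilon Q_k\le C\Big(\chi^k+\sum_{m\le k}\chi^{k-m}\Lambda_m\Big)\le\frac C{1-\chi}\,U_k.$$

Finally, $r(t)=q_1(t)\le CQ_k$, and $\|x_i(t)-x_1(t)\|\le CP_k$ by (20). This proves (11). ∎
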